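# Self-Healing Distributed Optimization When Faults Never Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-healing optimization algorithm recovers once faults have ceased. In a large network they never cease. We prove a threshold theorem for this regime. In every iteration, each agent is taken over with probability $\lambda$ by an all-knowing adversary, who rewrites its memory and forges its messages without being detected. We give a first-order method that tolerates every $\lambda$ below a positive threshold. The threshold depends on the condition ratio, degree and spectral gap, but not on the number of agents $n$ or the dimension $d$. For a time exponential in $n$, all but a small fraction of the agents approach the exact minimizer of the sum of all $n$ costs. The rate is linear and independent of $n$, and there is no error floor. Each agent stores and sends $O(d)$ numbers. The result holds on every large connected network with two-way links and allows any packet-loss probability below one.

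## I. Introduction

In distributed optimization, $n$ agents exchange messages with their neighbors in order to find
$$x_{\rm opt}=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^n f_i(x),$$
where only agent $i$ can evaluate $\nabla f_i$. Robot swarms and sensor networks must do this on unreliable hardware.

Many linearly convergent methods, including SVL [2], rely on a conserved quantity, so a single fault can bias them forever. Donato Ridgley, Freeman and Lynch [1] study a method, SH-SVL, that converges from every state, and they call this property *self-healing*. They also give matrix inequalities that certify its convergence under packet loss. As in other loss-tolerant methods [3], [4], losses may continue forever, but they must be detected. Other faults are covered only after the last one has occurred.

If each agent fails with probability $\lambda$ per iteration and $n\gg1/\lambda$, there is hardly ever a fault-free iteration. Linear updates offer no protection here, because one arbitrary value can move every estimate that depends on it arbitrarily far. We ask whether a network can nevertheless converge to the exact optimizer at a linear rate.

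Work on adversarial faults addresses different settings. With permanently Byzantine agents, exact optimization requires redundant costs [5], and clipping methods give approximate guarantees [6], [7]. Wang et al. [8] allow a mobile adversary to corrupt states. They obtain agreement on some value in the initial range, using degrees that grow with the number of faults. Turan et al. [9] let every agent be corrupted at random times. They use a trusted server and prove convergence to a neighborhood of the optimizer.

Threshold theorems for general computation go back to von Neumann [10], but the simulations in [10]–[12] have overhead that grows with the size of the computation. Constant redundancy is known for storage [13] and for many copies of one linear finite-state machine [14]. In our problem each cost is available at only one unreliable agent, and no component is trusted.

To our knowledge, this paper gives the first method that converges exactly under a constant rate of undetected state faults with degree, memory, message size and rate all independent of $n$.

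We borrow three ideas. The repair step is expander decoding [15] in the median form of [16]. The adaptive saturation level resembles a zooming quantizer [17]. The counting of fault clusters follows [18]. The main new steps are a saturation rule that survives corruption of its own state and a way of localizing the Lyapunov function of a self-healing method.

## II. Preliminaries and Main Results

### A. Notation and terminology

Subscripts index agents and superscripts index time. A superscript $+$ denotes the next iterate. We write $|\cdot|$ for the Euclidean norm of a local variable or the size of a set, and $\|\cdot\|$ for the Euclidean norm of stacked variables or the induced matrix norm. Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$, and let $\nabla F(x)$ stack the vectors $\nabla f_i(x_i)$.

Until Section V the network is a directed multigraph $\mathcal H$, possibly with loops, in which all in-degrees and out-degrees equal $\Delta$. Messages may cross an arc in either direction. A $\Delta$-regular undirected graph is a special case, with two arcs per edge. The multiset of heads of arcs leaving $i$ is $\Gamma(i)$. The Laplacian is given by
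$$(\mathcal Ly)_j=\sum_{\text{arcs }i\to j}(y_j-y_i),\qquad (\mathcal L^\top x)_i=\sum_{j\in\Gamma(i)}(x_i-x_j).$$
Distances ignore directions. The set of agents within distance $r$ of $S$ is $B_r(S)$.

The median $\operatorname{med}$ of $\Delta$ vectors is taken coordinatewise, using the lower median if $\Delta$ is even. In each coordinate it lies between the extreme values of any strict majority of its arguments. Therefore
$$|v_j-c|\le r\text{ for more than half of the }j\quad\Longrightarrow\quad|\operatorname{med}_jv_j-c|\le\sqrt\Delta\,r.\tag{1}$$

For $\ell>0$, let $\operatorname{sat}_\ell$ be the projection onto the centered ball of radius $\ell$, and let $\operatorname{dz}_\ell(v)=v-\operatorname{sat}_\ell(v)$ be the corresponding dead zone. It vanishes when $|v|\le\ell$, and $|\operatorname{dz}_\ell(v)|\le\min\{|v|,|v|^2/\ell\}$.

### B. Assumptions

Let $\mathcal F_k$ be the set of agents that are *faulty* in iteration $k$. A faulty agent may send arbitrary messages, different for each neighbor, and it ends the iteration in an arbitrary state. Nobody is told of the fault. The adversary knows everything, including the locations of future faults. It cannot change an agent's program or cost function, or the common schedule of communication rounds.

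**(A1)** Each $f_i$ is $(1/\kappa)$-strongly convex with a $1$-Lipschitz gradient. Costs with condition ratio $\kappa$ take this form after a common rescaling.

**(A2)** For some $\gamma>0$, $v^\top\mathcal Lv\ge\gamma\|(I-\Pi)v\|^2$ for all $v\in\mathbb R^n$.

**(A3)** For some $\beta\in[3/n,1]$, every set $S$ with $|S|\le\beta n$ satisfies $|S\cup\Gamma(S)|\ge(1+\frac{15}{16}\Delta)|S|$, where the left side counts distinct agents.

**(A4)** For every finite set $A$ of agent–time pairs, $\mathbb P(i\in\mathcal F_k\text{ for all }(i,k)\in A)\le\lambda^{|A|}$.

**Remark 1.** Independent faults satisfy (A4). Some restriction of this kind is necessary, since the cost of a permanently faulty agent can never be learned.

**Remark 2.** Fix $\Delta\ge48$. With probability tending to one, a random $\Delta$-regular graph has Laplacian gap at least $\Delta-2\sqrt{\Delta-1}-1$ [19] and satisfies $|S\cup\Gamma(S)|\ge(\Delta-2)|S|$ whenever $|S|\le\beta(\Delta)n$ [20, Sec. 4.6]. Thus (A2) and (A3) hold for almost all such graphs. Section V removes regularity and (A3).

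Given a set $Z$ of agents, call an arc $i\to j$ *reliable* if $j\notin Z\cup\{i\}$ and no other arc enters $j$ from $Z\cup\{i\}$. Let $\operatorname{Bad}(Z)$ be the set of agents with at least $\Delta/2$ unreliable outgoing arcs. Whether $i\in\operatorname{Bad}(Z)$ depends only on $Z\cap B_2(i)$.

**Lemma 1.** *Under (A3), if $|Z|\le\beta n/2$ then $|\operatorname{Bad}(Z)|\le|Z|/3$.*

*Proof.* Otherwise choose $Y\subseteq\operatorname{Bad}(Z)$ of size $\lfloor|Z|/3\rfloor+1$ and put $S=Z\cup Y$. Then $|S|\le\beta n$. Consider the arcs whose tails are in $S$, together with one extra loop at each member of $S$. By (A3), these $(\Delta+1)|S|$ arcs outnumber their distinct heads by at most $\Delta|S|/16$. Hence at most $\Delta|S|/8$ of them share a head with another. Every unreliable arc leaving a member of $Y$ does so. Thus $\Delta|Y|/2\le\Delta(|Z|+|Y|)/8$, which gives $|Y|\le|Z|/3$, a contradiction. ∎

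### C. Results

We obtain the following for all $\lambda$ below a threshold that is independent of $n$ and $d$.

**Exact convergence under continuing faults (Theorem 1).** Outside a changing set of at most $2\lambda n$ agents on average, the estimates approach $x_{\rm opt}$ linearly over a horizon exponential in $n$. The rate per iteration can be made arbitrarily close to the certified rate of the underlying fault-free method.

**Self-healing (Theorem 1).** The initial state is arbitrary. The iteration is time-invariant, has $2d+1$ state variables per agent, and uses neither global identifiers nor the value of $n$.

**General networks and packet loss (Theorem 2).** At a constant-factor cost, exact linear convergence extends to every network with bounded degree and spectral gap bounded below, and to every packet-loss probability less than one.

## III. Synthesis of the Fault-Tolerant Algorithm

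### A. The nominal method

Let $z_i=(x_i,y_i)\in\mathbb R^{2d}$. We start from the standard primal–dual iteration
$$\Phi(z)=(x-\alpha a,\ y+\alpha b),\qquad a=\nabla F(x)+\mathcal Ly,\quad b=\mathcal L^\top x.\tag{2}$$
By (A2), $\mathcal L$ maps $\mathbf 1^\perp$ onto itself. So there is a fixed point $z^\star=(x^\star,y^\star)$ with $x_i^\star=x_{\rm opt}$ and $\mathcal Ly^\star=-\nabla F(x^\star)$. Put $\tilde x=x-x^\star$ and $\tilde y=(I-\Pi)(y-y^\star)$. The next lemma uses a familiar cross-term Lyapunov function; see [21].

**Lemma 2.** *There are $\alpha,\rho_0\in(0,1)$, depending only on $\kappa,\Delta,\gamma$, and a function $V(z)$ that is a seminorm of $z-z^\star$, such that for every $z$,*
$$\tfrac12\big(\|\tilde x\|^2+\|\tilde y\|^2\big)\le V(z)^2\le2\big(\|\tilde x\|^2+\|\tilde y\|^2\big),\qquad V(\Phi(z))\le\rho_0V(z).$$

*Proof.* Let $c=1/(10\kappa\Delta^2)$ and $V^2=\|\tilde x\|^2+\|\tilde y\|^2+2c\langle\tilde x,\mathcal L\tilde y\rangle$. The first claim follows from $\|\mathcal L\|\le2\Delta$.

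The vector $g=\nabla F(x)-\nabla F(x^\star)$ satisfies $\|g\|\le\|\tilde x\|$ and $\langle\tilde x,g\rangle\ge\|\tilde x\|^2/\kappa$. Also $\|\mathcal L\tilde y\|\ge\gamma\|\tilde y\|$. In the expansion of $V(\Phi(z))^2$ in powers of $\alpha$, the coefficient of $2\alpha$ is
$$-\langle\tilde x,g\rangle-c\langle g+\mathcal L\tilde y,\mathcal L\tilde y\rangle+c\|\mathcal L^\top\tilde x\|^2\le-\frac{\|\tilde x\|^2}{2\kappa}-\frac{c\gamma^2}{2}\|\tilde y\|^2.$$
The coefficient of $\alpha^2$ is at most $V(z)^2$ times a constant depending on $\Delta$. A small enough $\alpha$ gives the second claim. ∎

### B. Repair and adaptive saturation

At the fixed point every residual $a_j$ vanishes. An error in $y_i$ appears, with its sign reversed, in $a_j$ for each $j\in\Gamma(i)$. The optimality conditions therefore serve as parity checks, and adding the median of these residuals to $y_i$ removes an isolated error. An error in $x_i$ is removed by taking the median of the neighboring estimates.

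An agent must still decide whether a residual calls for repair or for ordinary optimization. It uses a local *radius* $\ell_i$: the nominal step is saturated at this radius, and repair acts only beyond it. The radius rises toward the largest residual nearby, but it may not exceed $K$ times the median of the neighboring radii. A persistent residual is thus accepted after a delay, while a brief one has limited effect.

---

**Algorithm 1: Self-healing optimization under continuing faults**

*Parameters:* $\alpha$ from Lemma 2, $\theta\in(0,1)$, $K\ge1$, and $\varepsilon\ge0$.

*Initialization:* $x_i,y_i\in\mathbb R^d$ and $\ell_i$ are arbitrary. Every stored or received radius is positive and at least $\varepsilon$. Missing or invalid values are replaced by any valid ones.

In each iteration, agent $i$ does the following.

1. **Local gradient computation.** Exchange $(x_i,y_i,\ell_i)$ with the neighbors. Compute $a_i,b_i$ from (2), and
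$$s_i=\varepsilon+\Delta\Big(|a_i|+\max_{j\in B_1(i)}|x_j-x_i|\Big),\qquad u_i=\max\{s_i,\theta\ell_i\}.$$
2. **Local communication.** Send $a_i$ to the neighbors. Obtain $m_i=\max_{j\in B_3(i)}u_j$ by exchanging running maxima for three rounds.
3. **Local state update.** With all medians taken over $j\in\Gamma(i)$, set
$$\begin{aligned}
\ell_i^+&=\min\{K\operatorname{med}\ell_j,\ m_i\},\\
x_i^+&=x_i-\alpha\operatorname{sat}_{\ell_i^+}(a_i)+\operatorname{dz}_{\ell_i^+}\big(\operatorname{med}(x_j-x_i)\big),\\
y_i^+&=y_i+\alpha\operatorname{sat}_{\ell_i^+}(b_i)+\operatorname{dz}_{\ell_i^+}\big(\operatorname{med}a_j\big).
\end{aligned}$$

---

The choice $\varepsilon=0$ gives exact convergence. Remark 4 explains the use of $\varepsilon>0$.

## IV. Stability and Convergence Rates

We measure the initial state by
$$R_0=\max_i\max\{|z_i^0-z_i^\star|,\ \ell_i^0\},\qquad R=R_0^2\big/\min_i\ell_i^0 .$$
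The notation $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$.

**Theorem 1.** *Fix $\kappa,\Delta,\gamma,\beta$ and any $\rho\in(\rho_0,1)$. There are positive constants $\theta,K,\lambda_0,C'$, depending only on these quantities, with the following property. Suppose (A1)–(A4) hold with $\lambda\le\lambda_0$. Then there are a random time $T$, random sets of agents $\mathcal D_k$ and random numbers $M_k$, all determined by the fault locations, such that for every $k$,*
$$\mathbb P(T<k)\le ke^{-n},\qquad\mathbb E\big[|\mathcal D_k|;T\ge k\big]\le2\lambda n,\qquad\mathbb E\big[M_k^2;T\ge k\big]\le2n.\tag{3}$$
*Moreover, for every $\varepsilon\ge0$, every initial state and every behavior of the adversary, Algorithm 1 satisfies*
$$\Big(\sum_{i\notin\mathcal D_k}|x_i^k-x_{\rm opt}|^2\Big)^{1/2}\le C'\sqrt n\,M_k\,(R\rho^k+\varepsilon).\tag{4}$$

For $\varepsilon=0$, the squared error in (4) therefore has expectation $O(n^2R^2\rho^{2k})$ on the event $T\ge k$. The size of the network costs only an additive delay of $O(\log n)$ iterations.

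We prove (4) deterministically in Sections IV-A to IV-C, and (3) in Section IV-D. Throughout, $C,C_0,C_1\ge1$ denote constants that depend only on $\Delta$. The constant $C_*\ge1$ may also depend on $\theta$ and $K$.

### A. Removing the damaged states

Define
$$\mathcal D_0=\emptyset,\qquad\mathcal Z_k=\mathcal D_k\cup\mathcal F_k,\qquad\mathcal D_{k+1}=\mathcal F_k\cup\operatorname{Bad}(\mathcal Z_k).\tag{5}$$
The states of the *damaged* agents in $\mathcal D_k$ cannot be bounded, so we analyze a *surrogate* trajectory. It starts from the actual initial state. At time $k+1$, an agent outside $\mathcal D_{k+1}$ is assigned its actual state. An agent in $\mathcal D_{k+1}$ is assigned the state it would reach in a fault-free iteration started from the surrogate at time $k$.

From now on, $z,\ell,a,b,s,u,m$ refer to the surrogate and to quantities computed from it without faults. Hats mark actual values. Fix an iteration $k$, and let $e=z^+-\Phi(z)$ be the deviation from the nominal step.

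Call an agent *regular* if its surrogate update equals the fault-free update. An update involves only agents within distance four, so every agent outside $B_4(\mathcal Z_k)$ is regular. Call $i$ *exposed* if $i\in B_5(\mathcal Z_k)$. If $i$ is not exposed, all agents in $B_1(i)$ are regular.

**Lemma 3.** *Every agent satisfies*
$$\ell_i^+\ge\theta\min_{B_1(i)}\ell,\qquad|e_i|\le C_*\max_{B_1(i)}u,\qquad u_i^+\le C_*\max_{B_2(i)}u.\tag{6}$$
*Every regular agent satisfies*
$$|e_i|\le\frac{4\,(\max_{B_1(i)}u)^2}{K\min_{B_1(i)}\ell}.\tag{7}$$
*Every unexposed agent satisfies*
$$u_i^+\le\max\Big\{C_0\max_{B_2(i)}u,\ \ \theta\max_{B_3(i)}u\Big\}.\tag{8}$$

*Proof.* Let $i$ be regular. By (1), the four vectors $a_i$, $b_i$, $\operatorname{med}(x_j-x_i)$ and $\operatorname{med}a_j$ have norm at most $\max_{B_1(i)}s$. Hence
$$|z_i^+-z_i|\le4\max_{B_1(i)}s.\tag{9}$$
Moreover, $|e_i|$ is at most the sum of the norms of their four images under $\operatorname{dz}_{\ell_i^+}$. These vanish if $\ell_i^+=m_i$. Otherwise $\ell_i^+\ge K\min_{B_1(i)}\ell$. This proves (7).

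By (A1), every agent satisfies
$$s_i^+\le s_i+C\max_{j\in B_1(i)}|z_j^+-z_j|.\tag{10}$$
For an unexposed agent, (9), (10) and $\theta\ell_i^+\le\theta m_i$ give (8).

Next we claim that every agent satisfies
$$\theta\min_{B_1(i)}\ell\le\ell_i^+\le K\max_{B_1(i)}\ell,\qquad|z_i^+-z_i|\le C_*\max_{B_1(i)}u.\tag{11}$$
For regular agents this follows from the radius update and (9).

An agent $i$ that is not regular lies outside $\mathcal D_{k+1}$. It is therefore not faulty, and more than half of its arcs $i\to j$ are reliable for $\mathcal Z_k$. Its own state may be wrong. Along each reliable arc, however, it receives the surrogate values $x_j$ and $\ell_j$, a number $\hat u_j\ge\theta\ell_j$, and the residual
$$\hat a_j=a_j-(\hat y_i-y_i).$$
The last identity holds because $j$ and all its other in-neighbors lie outside $\mathcal Z_k$.

The median of the received radii thus lies between $\min_{B_1(i)}\ell$ and $\max_{B_1(i)}\ell$, and $\hat m_i\ge\theta\min_{B_1(i)}\ell$. This gives the bounds on $\ell_i^+$. Since $\operatorname{dz}_\ell(v)$ is within $\ell$ of $v$, the new values $x_i^+$ and $y_i^+$ are within $2\ell_i^+$ of
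$$\operatorname{med}\hat x_j\qquad\text{and}\qquad\operatorname{med}(\hat y_i+\hat a_j),$$
respectively, where the medians use the received values. By (1), these medians are within $\max_{B_1(i)}s$ of $x_i$ and $y_i$. Finally $\ell_i^+\le(K/\theta)\max_{B_1(i)}u$, which proves (11).

Now (6) follows from (10), (11) and $|\Phi_i(z)-z_i|\le2s_i$, after enlarging $C_*$. ∎

### B. Radii that are too small

Even far from all current faults, a small radius can prevent an agent from taking the nominal step. We measure this by comparing the radius at each agent $p$ with the value $u_q$ at each agent $q$:
$$\psi(p,q)=\omega^{\operatorname{dist}(p,q)}\,\frac{u_q^2}{\ell_p}.$$
We set $\omega=\theta^2/C_0^2$ and $K=4C_0^2/(\theta\omega^4)$. Then (7) gives, for every regular agent,
$$|e_i|\le\theta\max_{p,q\in B_1(i)}\psi(p,q).\tag{12}$$

The next lemma shows that $\psi$ contracts away from faults. The reason is that running maxima travel three hops per iteration, whereas residuals travel at most two. Let $\bar\psi(p,q)$ be the maximum of $\psi$ over $B_3(p)\times B_3(q)$.

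**Lemma 4.** *For all $p,q$, we have $\psi^+(p,q)\le C_*\bar\psi(p,q)$. If neither $p$ nor $q$ is exposed, then*
$$\psi^+(p,q)\le\theta\,\bar\psi(p,q)+C_0^2\max_{B_3(p)\cap B_3(q)}u,$$
*where an empty maximum is zero.*

*Proof.* The first claim follows from (6), after enlarging $C_*$.

For the second, (8) provides $q'$ with $u_q^+\le c\,u_{q'}$. Here either $c=C_0$ and $\operatorname{dist}(q,q')\le2$, or $c=\theta$ and $\operatorname{dist}(q,q')\le3$. There are three cases.

- *The cap is active, so $\ell_p^+<m_p$.* Then $\ell_p^+\ge K\ell_{p'}$ for some $p'\in B_1(p)$. Since $\operatorname{dist}(p',q')\le\operatorname{dist}(p,q)+4$,
$$\psi^+(p,q)\le C_0^2\omega^{-4}K^{-1}\psi(p',q')\le\theta\,\psi(p',q').$$
- *We have $\ell_p^+=m_p$ and $q'\in B_3(p)$.* Then $\ell_p^+\ge u_{q'}$, so $\psi^+(p,q)\le C_0^2u_{q'}$.
- *We have $\ell_p^+=m_p$ and $q'\notin B_3(p)$.* Let $p'$ be three steps from $p$ along a shortest path to $q'$. Then $\ell_p^+\ge\theta\ell_{p'}$ and $\operatorname{dist}(p',q')\le\operatorname{dist}(p,q)+\operatorname{dist}(q,q')-3$. For either value of $c$,
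$$\psi^+(p,q)\le c^2\theta^{-1}\omega^{3-\operatorname{dist}(q,q')}\psi(p',q')\le\theta\,\psi(p',q').\qquad∎$$

### C. Convergence

Somewhere in the network, errors may be amplified by $C_*$ in every iteration. We therefore discount each agent according to the exposures along the worst chain of influence that reaches it. Fix $C_*$ large enough for Lemmas 3 and 4, and put
$$\chi=(\theta/C_*)^2,\qquad\nu=\frac{\rho_0+\rho}{2\rho}\in(\tfrac12,1).$$
Let $\chi_i^k=\chi$ if $i$ is exposed in iteration $k$, and $\chi_i^k=1$ otherwise. Define
$$w_i^0=1,\qquad w_i^{k+1}=\min\Big\{\nu^{k+1},\ \chi_i^k\min_{B_3(i)}w^k\Big\},\qquad M_k=\frac{\nu^k}{\min_iw_i^k}.\tag{13}$$

The function $V$ is not a sum of local terms that contract separately, so it cannot be weighted term by term. We localize it by setting
$$V(z;S)=\inf\{V(z'):z'=z\text{ on }S\},\qquad S_k(t)=\{i:(w_i^k)^2>t\}.$$
With all quantities evaluated at time $k$, define
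$$V_k^2=\int_0^1V\big(z;B_1(S_k(t))\big)^2\,dt,\qquad\Psi_k^2=\sum_{p,q}w_pw_q\,\psi(p,q)^2,$$
$$\Lambda_k^2=\sum_i(w_i\theta\ell_i)^2,\qquad U_k^2=\sum_i(w_iu_i)^2.$$

**Lemma 5.** *For every fault pattern and every behavior of the adversary,*
$$\begin{aligned}
U_k&\le\Lambda_k+CV_k+\varepsilon\sqrt n\,\nu^k,\\
\Lambda_{k+1}&\le C\theta U_k,\\
\Psi_{k+1}&\le C\theta\Psi_k+CU_k,\\
V_{k+1}&\le\rho_0V_k+C\theta(\Psi_k+U_k).
\end{aligned}$$

*Proof.* *First inequality.* For any state $z'$, (A1) and Lemma 2 give $\sum_i(s_i(z')-\varepsilon)^2\le C^2V(z')^2$. Since $s_i$ depends only on the states in $B_1(i)$,
$$\sum_{i\in S}(s_i-\varepsilon)^2\le C^2V(z;B_1(S))^2.$$
Take $S=S_k(t)$ and integrate over $t$ to get $\sum_iw_i^2(s_i-\varepsilon)^2\le C^2V_k^2$. Then use $u_i\le s_i+\theta\ell_i$ and $w_i\le\nu^k$.

*Second and third inequalities.* An unexposed agent has $\theta\ell_i^+\le\theta m_i$. An exposed agent has $\theta\ell_i^+\le u_i^+\le C_*m_i$ by (6). In both cases (13) gives
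$$w_i^+\theta\ell_i^+\le\theta\max_{j\in B_3(i)}w_ju_j.$$
Likewise, Lemma 4 and $\sqrt\chi\,C_*=\theta$ give
$$\sqrt{w_p^+w_q^+}\,\psi^+(p,q)\le\theta\max_{p'\in B_3(p),\,q'\in B_3(q)}\sqrt{w_{p'}w_{q'}}\,\psi(p',q')+C_0^2\max_{j\in B_3(p)\cap B_3(q)}w_ju_j.$$
Each term on a right side occurs for at most $C$ choices of $i$ or of $(p,q)$. Squaring and summing proves both inequalities.

*Fourth inequality.* Fix $t$, and let $z'$ agree with $z$ on $B_1(S_k(t))$. Then $\Phi(z')$ agrees with $\Phi(z)$ on $S_k(t)$. By (13), this set contains $N=B_1(S_{k+1}(t))$. Let $e_N$ equal $e$ on $N$ and zero elsewhere, so that $\Phi(z')+e_N$ agrees with $z^+$ on $N$. Applying Lemma 2 to $z'$ and taking the infimum,
$$V(z^+;N)\le\rho_0V\big(z;B_1(S_k(t))\big)+2\|e_N\|.$$
This is where self-healing of the nominal method is needed, because $z'$ is an arbitrary state. Minkowski's inequality in $t$ now gives
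$$V_{k+1}\le\rho_0V_k+2\Big(\sum_i\sum_{j\in B_1(i)}(w_i^+|e_j|)^2\Big)^{1/2}.$$
For $j\in B_1(i)$, use (12) if $i$ is unexposed and (6) if it is exposed. We obtain
$$w_i^+|e_j|\le\theta\max_{p,q\in B_2(i)}\sqrt{w_pw_q}\,\psi(p,q)+\theta\max_{q\in B_2(i)}w_qu_q.$$
Squaring and summing completes the proof. ∎

*Proof of (4).* Put $X_k=V_k+\Lambda_k+\sqrt\theta\,\Psi_k$. By Lemma 5,
$$X_{k+1}\le(\rho_0+C_1\sqrt\theta)X_k+C_1\varepsilon\sqrt n\,\nu^k.$$
The constant $C_1$ does not depend on $\theta$. Choose $\theta\le1/(4\Delta)$ so small that $\rho_0+C_1\sqrt\theta\le\nu\rho$. This also fixes $\omega$, $K$, $C_*$ and $\chi$. Iterating,
$$\nu^{-k}X_k\le\rho^kX_0+\frac{2C_1\varepsilon\sqrt n}{1-\rho}.$$
We have $u_i^0\le CR_0$, $R_0\le R$ and $\sum_p\omega^{2\operatorname{dist}(p,q)}\le2$. Hence $X_0\le C\sqrt n\,R$.

For $t<\min_i(w_i^k)^2$ the set $S_k(t)$ contains every agent. Therefore $V(z^k)\le V_k/\min_iw_i^k\le M_k\nu^{-k}X_k$. Since the surrogate and actual states agree outside $\mathcal D_k$, Lemma 2 gives (4). ∎

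### D. Sparsity of the damage

Let $T$ be the first $k$ with $|\mathcal F_k|>\beta n/8$. By (A4) and a union bound over sets of size $\lceil\beta n/8\rceil$,
$$\mathbb P(|\mathcal F_k|>\beta n/8)\le(8e\lambda/\beta)^{\beta n/8}\le e^{-n}$$
when $\lambda_0$ is small enough. This proves the first bound in (3).

On the event $T\ge k$, induction using (5) and Lemma 1 gives, for all $t<k$,
$$|\mathcal Z_t|\le\tfrac38\beta n,\qquad|\mathcal D_{t+1}|\le\tfrac43|\mathcal F_t|+\tfrac13|\mathcal D_t|\le\tfrac14\beta n.\tag{14}$$
Unrolling this recursion and using $\mathbb E|\mathcal F_t|\le\lambda n$ proves the second bound in (3).

For the third bound, let $\mathcal Z=\{(i,t):0\le t<k,\ i\in\mathcal Z_t\}$.

**Lemma 6.** *For every finite set $A$ of agent–time pairs, $\mathbb P(A\subseteq\mathcal Z,\ T\ge k)\le(C\lambda^{1/3})^{|A|}$.*

*Proof.* We may assume $A\ne\emptyset$. Join $(i,t)$ to $(j,t')$ when $\operatorname{dist}(i,j)\le2$ and $|t-t'|\le1$. This graph has degree at most $D=3(2\Delta+1)^2$. On the event in question, let $W$ be the union of the components of $\mathcal Z$ that meet $A$, and let $W_t$ be its slice at time $t$.

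Call $(i,t)\in W$ *direct* if $i\in\mathcal F_t\cup\mathcal F_{t-1}$, where $\mathcal F_{-1}=\emptyset$. Any other point of $W$ has $t\ge1$ and $i\in\operatorname{Bad}(\mathcal Z_{t-1})$. The sets $\mathcal Z_{t-1}$ and $W_{t-1}$ agree on $B_2(i)$, so $i\in\operatorname{Bad}(W_{t-1})$. By Lemma 1 and (14), at most $|W|/3$ points are of this kind.

One fault accounts for at most two direct points. So there are at least $|W|/3$ faults among the at most $2|W|$ pairs $(i,t)$ and $(i,t-1)$ with $(i,t)\in W$. For a fixed set $W$ of size $r$, this has probability at most $4^r\lambda^{r/3}$ by (A4).

There are at most $2^{Dr}$ possible sets $W$ of size $r$. Indeed, $W$ can be explored from $A$ in a fixed order, recording which neighbors of each visited point belong to it. The probability is therefore at most $\sum_{r\ge|A|}(2^{D+2}\lambda^{1/3})^r$. This proves the claim with $C=2^{D+3}$ when $C\lambda^{1/3}\le1$, and otherwise the claim is trivial. ∎

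*Proof of the third bound in (3).* Put $D_r=(2\Delta+1)^r$. Unrolling (13) gives
$$\nu^k/w_i^k=\max\ \nu^r\chi^{-h}.$$
The maximum runs over $0\le r\le k$ and over paths $i_{k-r},\dots,i_k=i$ with steps of length at most three. The exponent $h$ counts the times $t\in\{k-r,\dots,k-1\}$ at which $i_{t+1}$ is exposed in iteration $t$. For each $r$ there are at most $D_3^r$ paths.

Choose $\eta\ge2$ with $\nu^\eta D_3\le1/4$. Fix a path and a set $J$ of its times. Exposure at all times in $J$ requires a point of $\mathcal Z$ within distance five of the path at each of those times. By Lemma 6, this occurs together with $T\ge k$ with probability at most $(D_5C\lambda^{1/3})^{|J|}$. Summing over the possible sets $J$ of exposure times,
$$\mathbb E\big[\chi^{-\eta h};T\ge k\big]\le\big(1+\chi^{-\eta}D_5C\lambda^{1/3}\big)^r\le2^r$$
when $\lambda_0$ is small enough. Since $M_k\ge1$,
$$\mathbb E[M_k^2;T\ge k]\le\mathbb E[M_k^\eta;T\ge k]\le n\sum_{r\ge0}(2\nu^\eta D_3)^r\le2n.$$
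This completes the proof of Theorem 1. ∎

**Remark 3.** Neither exception in Theorem 1 can be removed. Under independent faults, $\lambda n$ agents on average have just been overwritten, whatever the algorithm. The bound $2\lambda n$ is thus within a factor of two of the best possible. Also, all agents are overwritten together once every $\lambda^{-n}$ iterations on average, so no algorithm has a horizon longer than $e^{O(n)}$.

**Remark 4.** Under independent faults, Theorem 1 can be applied afresh after time $T$ or after a change of the costs. With $\varepsilon=0$ the radii shrink over time, which makes later recoveries longer. With $\varepsilon>0$ we always have $R\le R_0^2/\varepsilon$. Recovery to error $O(n\varepsilon)$ then takes $O(1+\log(R_0/\varepsilon))$ iterations, however long the algorithm has been running. Neither the threshold nor the rate depends on $\varepsilon$.

## V. General Networks and Robustness to Packet Loss

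Now let the physical network $\mathcal G$ be any undirected graph with maximum degree at most $\Delta_0$ and spectral gap at least $\gamma>0$:
$$\sum_{\{i,j\}\in\mathcal G}(v_i-v_j)^2\ge\gamma\|(I-\Pi)v\|^2.\tag{15}$$
The networks of [1] with connectivity parameter $\sigma<1$ satisfy (15) with $\gamma=1-\sigma$, provided their weights lie in $[0,1]$ and their links can be used in both directions.

### A. A local overlay

**Lemma 7.** *There are $\Delta$ and $r$, depending only on $\Delta_0$ and $\gamma$, with the following property. If $n\ge3\Delta^2$, there is a multigraph $\mathcal H$ on the same agents, with all in-degrees and out-degrees equal to $\Delta$, that satisfies (A2) and (A3) with $\beta=\Delta^{-2}$. Each of its arcs joins agents within distance $r$ in $\mathcal G$.*

*Proof.* We construct $\mathcal H$ from random permutations that move each agent a short distance. The degree $\Delta\ge32\Delta_0$ is chosen at the end.

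*Mixing.* Partition the edges of $\mathcal G$ greedily into $c=2\Delta_0$ matchings. A *sweep* visits the matchings in order and swaps the ends of each edge independently with probability $1/2$. Its mean matrix is $P_c\cdots P_1$, where $P_t$ is the orthogonal projection that averages across matching $t$.

For $v=v_0\perp\mathbf 1$, put $v_t=P_tv_{t-1}$ and
$$E=\|v\|^2-\|v_c\|^2=\sum_t\|v_t-v_{t-1}\|^2.$$
Then $\|v-P_tv\|^2\le\|v-v_t\|^2\le cE$. By (15), $\gamma\|v\|^2\le2\sum_t\|v-P_tv\|^2\le2c^2E$. The mean matrix therefore contracts $\mathbf 1^\perp$ by a fixed factor.

It follows that $O(\log\Delta)$ sweeps produce a random permutation $\pi$ whose mean matrix $Q$ satisfies $\|Q-\Pi\|\le1/\Delta$. Let $r=O(\log\Delta)$ be the total number of matchings visited. Then $\pi$ moves no agent farther than $r$.

*Collisions.* For every nonnegative vector $g$ and every set $S$,
$$\mathbb E\prod_{i\in S}g_{\pi(i)}\le\prod_{i\in S}\mathbb E\,g_{\pi(i)}.$$
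For one random swap this reduces to $g_ag_b\le((g_a+g_b)/2)^2$. The general case follows by induction, averaging over the last swap first. It is a discrete form of a correlation inequality for the exclusion process [22].

Take $g=\mathbf 1+\mathbf 1_A$. If $|S|\le n/\Delta^2$ and $|A|\le\Delta|S|$, then
$$\mathbb E\,2^{|\pi(S)\cap A|}\le\exp(\mathbf 1_A^\top Q\mathbf 1_S)\le\exp\Big(\frac{|A||S|}{n}+\frac{\sqrt{|A||S|}}{\Delta}\Big)\le e^{2|S|/\sqrt\Delta}.\tag{16}$$

Let $\mathcal H$ contain both orientations of every edge of $\mathcal G$, padded with loops to degree $\Delta_0$. Add the arcs $i\to\pi_t(i)$ for $\Delta-\Delta_0$ independent copies $\pi_t$ of $\pi$. Since $v^\top\mathcal Lv=\frac12\sum_{\text{arcs}}(v_i-v_j)^2$, (15) implies (A2).

For $|S|\le n/\Delta^2$, let
$$Y_S=\sum_t\big|\pi_t(S)\cap\big(S\cup\pi_1(S)\cup\dots\cup\pi_{t-1}(S)\big)\big|.$$
Then $|S\cup\Gamma(S)|\ge(1+\Delta-\Delta_0)|S|-Y_S$. So $S$ expands as required unless the event $\mathcal E_S=\{Y_S>\Delta|S|/32\}$ occurs. Applying (16) to each permutation in turn gives, for large $\Delta$,
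$$\mathbb P(\mathcal E_S)\le e^{2\sqrt\Delta|S|}\,2^{-\Delta|S|/32}\le e^{-\Delta|S|/64}.$$

*Avoiding all bad events.* Call a nonempty set a *cluster* if it is connected by steps of length at most $2r$ in $\mathcal G$. The maximal clusters of any set have disjoint $r$-neighborhoods. It therefore suffices to avoid $\mathcal E_S$ for all clusters of size at most $n/\Delta^2$.

The event $\mathcal E_S$ depends only on swaps within distance $r$ of $S$. It is independent of the collection of all events other than its *neighbors*, by which we mean the $\mathcal E_{S'}$ with $S'$ within distance $2r$ of $S$. The Lovász local lemma [23, Lemma 5.1.1] states that all events can be avoided if there are $\xi_S\in[0,1)$ with
$$\mathbb P(\mathcal E_S)\le\xi_S\prod_{\text{neighbors }S'}(1-\xi_{S'}).$$

Put $D=(\Delta_0+1)^{2r}=\Delta^{O(1)}$ and $\xi_S=(8D^3)^{-|S|}$. Traversing a spanning tree shows that at most $D^{2j}$ clusters of size $j$ contain a given agent. The sum of $\xi_{S'}$ over the neighbors is thus at most $|S|D\sum_{j\ge1}(8D)^{-j}\le|S|/4$, and the product is at least $e^{-|S|}$. The condition holds once $e^{-\Delta/64}\le1/(8eD^3)$, which is true for large $\Delta$. ∎

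### B. Convergence with faults and packet loss

In this subsection, each agent is faulty independently with probability $\lambda$ in each physical round. In addition, each packet is lost independently with probability $p_{\rm loss}$.

**Theorem 2.** *Fix $\kappa$, $\Delta_0$, $\gamma>0$, $p_{\rm loss}<1$ and $\delta>0$. There are $\lambda_0>0$, $\rho<1$ and $n_0$ such that the following holds on every network of maximum degree at most $\Delta_0$ that satisfies (15) and has $n\ge n_0$ agents. Algorithm 1 can be implemented on an overlay with $O(d)$ memory per agent, packets of $O(d)$ numbers, and $O(1)$ rounds and one gradient evaluation per agent per iteration. For all costs satisfying (A1) and all $\lambda\le\lambda_0$, it satisfies (3) and (4), with $2\lambda n$ replaced by $\delta n$. No constant depends on $n$ or $d$.*

*Proof.* Run Algorithm 1 on the overlay of Lemma 7. Route each arc along a fixed path of length at most $r$ in $\mathcal G$, and make the routing tables part of the agents' programs. Each agent lies on a bounded number of paths. Packets and buffers therefore need a bounded number of fixed fields, each of size $O(d)$. Buffers are cleared at the start of each iteration.

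Each of the four communication rounds of Algorithm 1 takes $r$ forwarding slots. Repeat every slot $\tau$ times, so that an iteration takes $4r\tau$ physical rounds.

Declare $i\in\mathcal F_k$ if, during iteration $k$, some agent within distance $r$ of $i$ in $\mathcal G$ is faulty, or some link between two such agents loses all $\tau$ copies of a packet. An agent that is not declared faulty computes correctly, and all messages to and from it are carried intact. The execution therefore fits the fault model of Section II.

Each declaration has probability at most $H(\tau\lambda+p_{\rm loss}^\tau)$, where $H$ depends only on $\Delta_0$ and $r$. After enlarging $H$, every set $A$ of agent–time pairs contains at least $|A|/H$ pairs whose declarations depend on disjoint sets of independent variables. Thus (A4) holds with parameter
$$\lambda'=\big(H(\tau\lambda+p_{\rm loss}^\tau)\big)^{1/H}.$$
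Choose $\tau$ large and then $\lambda_0$ small, so that $\lambda'$ is below both $\delta/2$ and the threshold of Theorem 1. That theorem now gives the result. ∎

## VI. Summary and Future Work

We showed that self-healing does not require faults to stop. Below a constant fault rate, agents with $O(d)$ corruptible memory converge linearly to the exact optimizer for an exponentially long time. The optimality conditions act as an error-correcting code, and convergence of the nominal method from arbitrary states allows its Lyapunov function to be localized.

The threshold given by the proof is very small, and we have not tried to optimize it. The analysis assumes exact real arithmetic and a fixed network, and the overlay of Section V must be computed in advance. Our rate is compared with that of the primal–dual method (2), which communicates more per iteration than SH-SVL.

Two questions remain open. One is whether a threshold exists when links are strictly one-way. The other is whether it can be made independent of the spectral gap, which would give a constant threshold on large grids and rings.
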